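# How Many Nyström Landmarks Match the Truncated SVD?

Claude

*Autonomous unpublished manuscript*

## Abstract

The landmarks of the Nyström method need not be data points, and out-of-sample choices such as cluster centers often come close to the truncated SVD in practice. This paper determines how many freely placed landmarks it takes to reach the SVD. For the Gaussian kernel on data of bounded radius, of any size and dimension, $\Theta(k^{5/3})$ landmarks are necessary and sufficient for the Frobenius error to be at most that of the best rank-$k$ approximation, with no multiplicative or additive loss. For a factor $1+\epsilon$ with small $\epsilon$, the answer is $\Theta(\min\{k^{3/2}\epsilon^{-1/2},k^{5/3}\})$. In the Schatten $q$-norm, exact matching takes $\Theta(k^{2-1/(q+1)})$ landmarks. By contrast, landmarks taken from the $n$ data points may have to number $\Omega(n^{2/3})$ in the Frobenius norm, even for $k=1$. The upper bounds come from a deterministic polynomial-time procedure, and the lower bounds hold for every placement of the landmarks.

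## 1. Introduction

A kernel method on $n$ samples works with an $n\times n$ positive semidefinite matrix $K$, which for large $n$ has to be replaced by a matrix of low rank. The truncated SVD is the most accurate replacement, but each of its basis functions is an expansion over all the samples. The Nyström method (Williams & Seeger, 2001) uses only the kernel functions centered at $m$ landmark points. The basic question about it is how large $m$ must be to do as well as the rank-$k$ SVD.

Most of the theory concerns landmarks selected from the data, which amounts to selecting columns of $K$. In the trace norm, $O(k/\epsilon)$ columns come within a factor $1+\epsilon$ of the SVD (Guruswami & Sinop, 2012). Efficient sampling schemes are available (Gittens & Mahoney, 2016; Musco & Musco, 2017; Chen et al., 2025). In the Frobenius norm the situation is much worse. Wang and Zhang (2013) showed that every choice of $m$ columns can lose a factor $\Omega(\sqrt{1+nk/m^2})$. They avoid this loss by replacing the Nyström formula with one that reads all of $K$.

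A second line of work moves the landmarks off the data. Zhang, Tsang and Kwok (2008) bounded the Frobenius error in terms of the quantization error of the landmarks, and proposed $k$-means centers. On most of their data sets only the SVD was more accurate. Clustered landmarks were studied further by Oglic and Gärtner (2017) and Pourkamali-Anaraki et al. (2018). Landmark positions are also optimized directly, for example in sparse Gaussian processes (Titsias, 2009) and in the eigenspace alignment of Schreiber (2026). These works do not determine how many free landmarks are needed to attain the error of the SVD.

We answer this question, up to constant factors, for the Gaussian kernel on data whose radius is a bounded multiple of the bandwidth. Our main finding is that $m$ landmarks are worth on the order of $m^{3/5}$ eigenvectors in the Frobenius norm. They always do at least that well, whatever the size and dimension of the data, and on some data they do no better. Table 1 summarizes the comparison. The constant in the upper bound grows exponentially with the squared radius, and we show that it has to.

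*Table 1. Worst-case number of landmarks in the Frobenius norm, for small $\epsilon$.*

| Target error | Data points as landmarks | Free landmarks (this paper) |
|---|---|---|
| $(1+\epsilon)\times$ rank-$k$ SVD | $\Omega(\sqrt{nk})$ for general matrices (Wang & Zhang, 2013) | $\Theta(\min\{k^{3/2}\epsilon^{-1/2},k^{5/3}\})$ |
| rank-$k$ SVD | $\Omega(n^{2/3})$ (Proposition 1) | $\Theta(k^{5/3})$ |

The upper bound rests on a structural fact. After the data are projected on $O(k^2)$ principal directions, a constant fraction of the spectral tail of the kernel matrix lies in only $O(k^2)$ eigenvalues. The lower bound comes from data whose leading eigenfunctions encode a tensor that is far from every tensor of small rank. Both proofs use the Taylor expansion of the kernel, a familiar device for bounded data (e.g., Woodruff & Zandieh, 2022). We do not truncate the expansion, and no logarithm of $n$ or of the accuracy appears.

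Section 2 recalls the Nyström method and states the result. Section 3 proves the upper bound and gives the sampling procedure. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Nyström Method

Let $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le R$, and let $K_{ab}=\kappa(x_a,x_b)$ with $\kappa(x,y)=e^{-\|x-y\|^2/2}$. Other bandwidths and centers reduce to this case by scaling and translation. Under the bandwidth rule of Zhang et al. (2008), $R^2$ is twice the ratio of the largest to the average squared distance from the sample mean. A feature map for $\kappa$ is
$$\varphi(x)=e^{-\|x\|^2/2}\bigoplus_{j\ge0}\frac{x^{\otimes j}}{\sqrt{j!}}.\tag{1}$$

For landmarks $\mathcal Z=\{z_1,\dots,z_m\}\subset\mathbb R^d$, put $E_{ij}=\kappa(x_i,z_j)$ and $W_{ij}=\kappa(z_i,z_j)$. The Nyström approximation is
$$K_{\mathcal Z}=EW^{+}E',$$
where $'$ denotes the transpose and $+$ the pseudo-inverse. It is the Gram matrix of the projections of the $\varphi(x_i)$ on the span of the $\varphi(z_j)$. Hence $0\preceq K_{\mathcal Z}\preceq K$, and $K_{\mathcal Z}$ increases when landmarks are added.

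For $X\succeq0$, let $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$ be its eigenvalues, padded with zeros. We write $\|X\|$ for the spectral norm and $\|X\|_q=(\sum_j\lambda_j(X)^q)^{1/q}$ for the Schatten norm. Thus $q=1$ is the trace norm and $q=2$ is the Frobenius norm $\|\cdot\|_F$. The error of the rank-$k$ SVD is
$$\Delta_{k,q}(X)=\Big(\sum_{j>k}\lambda_j(X)^q\Big)^{1/q},\qquad T_k(X):=\Delta_{k,1}(X).$$

**Definition 1.** *$M_q(k,\epsilon)$ is the least $m$ such that every data set of radius at most $R$, of any size and dimension, admits a set $\mathcal Z$ of at most $m$ landmarks with $\|K-K_{\mathcal Z}\|_q\le(1+\epsilon)\Delta_{k,q}(K)$.*

**Theorem 1.** *Fix $R>0$ and $1\le q<\infty$. With constants depending only on $R$ and $q$,*
$$M_q(k,0)=\Theta\big(k^{2-1/(q+1)}\big),$$
*and for $0<\epsilon\le1$,*
$$M_q(k,\epsilon)=O\Big(\min\big\{k^{2-1/q}\epsilon^{-1/q},\ k^{2-1/(q+1)}\big\}\Big).$$
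*If $q=1$ or $q\ge2$, there is $\epsilon_0=\epsilon_0(R,q)>0$ such that the second bound is also tight, uniformly in $k\ge1$ and $0<\epsilon\le\epsilon_0$.*

We will use some standard facts about matrices $X,Y\succeq0$. Eigenvalues are monotone in the order $\preceq$, and $T_{a+b}(X+Y)\le T_a(X)+T_b(Y)$. The entrywise product $X\circ Y$ is positive semidefinite, has rank at most $\operatorname{rank}X\cdot\operatorname{rank}Y$, and satisfies
$$\|X\circ Y\|\le\|X\|\max_aY_{aa},\qquad \operatorname{tr}(X\circ Y)\le\operatorname{tr}X\cdot\max_aY_{aa}.\tag{2}$$

## 3. Error Analysis of the Nyström Method

We begin with an example that shows what is gained by leaving the data (Section 3.1). We then study the kernel matrix of projected data (Section 3.2), derive the upper bound of Theorem 1 (Section 3.3), and state the resulting procedure (Section 3.4).

### 3.1. Observation

**Proposition 1.** *Let $x_i=Re_i\in\mathbb R^n$ and $\alpha=e^{-R^2}$. For $1\le k\le n$, the origin together with any $k$ data points gives $\|K-K_{\mathcal Z}\|_q=\Delta_{k,q}(K)$. If only data points are used, error at most $\Delta_{1,q}(K)$ requires at least $(\alpha n)^{q/(q+1)}$ landmarks.*

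*Proof.* Here $K=(1-\alpha)I+\alpha\mathbf 1\mathbf 1'$. The origin alone leaves the residual $(1-\alpha)I$, and each data point added to it removes one diagonal entry. This proves the first claim.

With $m<n$ data points alone, the residual on the other $n-m$ points is
$$(1-\alpha)\Big(I+\frac{\alpha}{1-\alpha+m\alpha}\mathbf 1\mathbf 1'\Big).$$
One of its eigenvalues is at least $(1-\alpha)\alpha n/m$, and the others equal $1-\alpha$. So we need $(\alpha n/m)^q+n-m-1\le n-1$, which gives the second claim. $\square$

The useful landmark in this example is obtained by deleting many directions, each of which carries little variance. We now do the same for general data.

### 3.2. Approximation Error of the Projected Kernel Matrix

Let $w_a=e^{-\|x_a\|^2/2}$ and $D=\operatorname{diag}(w_a)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\sum_aw_a^2x_ax_a'$, padded with zeros. Let $H_j$ be the span of its first $\min(j,d)$ eigenvectors. With $y_a$ the projection of $x_a$ on $H_j$, define
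$$L_j=D\big[e^{\langle y_a,y_b\rangle}\big]_{a,b}D .$$
In particular, $L_j=K$ for $j\ge d$.

For $z\in H_j$ we have $\kappa(x_a,z)=e^{-\|x_a-y_a\|^2/2}\kappa(y_a,z)$. So the projection of $\varphi(x_a)$ on the closed span of $\varphi(H_j)$ is $e^{-\|x_a-y_a\|^2/2}\varphi(y_a)$, and $L_j$ is the Gram matrix of these projections. Consequently, *for $\mathcal Z=\{y_a:a\in\mathcal I\}$, the matrix $K_{\mathcal Z}$ is the column Nyström approximation of $L_j$ with column set $\mathcal I$.*

**Proposition 2.** *For $i\le j$ we have $L_i\preceq L_j$ and*
$$\|L_j-L_i\|\le e^{R^2}\sigma_{i+1},\qquad \operatorname{tr}(L_j-L_i)\le e^{R^2}\sum_{l=i+1}^j\sigma_l .$$
*Moreover, $\sigma_l\le\lambda_l(L_j)$ for $l\le j$.*

*Proof.* Write the projection of $x_a$ on $H_j$ as $y_a+u_a$, with $y_a\in H_i$ and $u_a\perp H_i$. Then $L_j-L_i=X\circ Y$, where
$$X=D[\langle u_a,u_b\rangle]D,\qquad Y_{ab}=\int_0^1e^{\langle y_a,y_b\rangle+t\langle u_a,u_b\rangle}\,dt .$$
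Both matrices are positive semidefinite. Apart from zeros, the eigenvalues of $X$ are $\sigma_{i+1},\dots,\sigma_j$, and $Y_{aa}\le e^{R^2}$. The two bounds follow from (2).

For the last claim, $L_j$ dominates the linear term of its Taylor series, whose leading eigenvalues are $\sigma_1,\dots,\sigma_j$. $\square$

The next proposition is the main structural step. From now on, let
$$A=(4R^2+5)e^{R^2}.$$

**Proposition 3.** *Let $N\ge2k^2$ and $L=L_N$. Then $\|K-L\|\le e^{R^2}\lambda_N(L)$, and*
$$T_k(L)\le A\sum_{j=k+1}^{N}\lambda_j(L).\tag{3}$$

*Proof.* The first claim follows from Proposition 2, because $\sigma_{N+1}\le\sigma_N\le\lambda_N(L)$.

Let $S$ denote the sum in (3). Since $N\ge k+k^2$,
$$T_k(X)\le S+T_{k+k^2}(X)\qquad\text{whenever }0\preceq X\preceq L.\tag{4}$$
Let $G$ be the Gram matrix of the projections of the data on $H_k$. It has rank at most $k$ and diagonal entries at most $R^2$. Split any $X\succeq0$ into its best rank-$k$ part and a remainder. The entrywise product of $G$ with the first part has rank at most $k^2$. Its product with the remainder has trace at most $R^2T_k(X)$. Hence
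$$T_{k^2}(G\circ X)\le R^2\,T_k(X).\tag{5}$$

Now write $L_k=\sum_{j\ge0}B_j$ with $B_j=DG^{\circ j}D/j!$. Each $B_j$ satisfies $0\preceq B_j\preceq L$, and $B_j=G\circ B_{j-1}/j$ for $j\ge1$. By (4) and (5),
$$T_k(B_0)=0,\qquad T_k(B_j)\le S+\frac{R^2}{j}\,T_k(B_{j-1}).$$
Iterating gives $T_k(B_j)\le S\sum_{i\ge0}R^{2i}/i!=e^{R^2}S$ for every $j$.

We treat the high degrees together. Let $p=\lfloor2R^2\rfloor$ and $B=\sum_{j\ge p}B_j$. Then $B\preceq B_p+G\circ B/(p+1)$, and $R^2/(p+1)\le1/2$. Applying (4) and (5) again,
$$T_k(B)\le S+T_k(B_p)+\tfrac12T_k(B).$$
Thus $T_k(B)\le4e^{R^2}S$.

Since $L_k=B_0+\dots+B_{p-1}+B$, we obtain $T_{(p+1)k}(L_k)\le(p+4)e^{R^2}S$. The eigenvalues of $L_k$ with indices $k+1,\dots,(p+1)k$ form $p$ blocks of length $k$, and each block has sum at most $S$. Therefore
$$T_k(L_k)\le(2p+4)e^{R^2}S.$$
Finally, $T_k(L)\le T_k(L_k)+\operatorname{tr}(L-L_k)$, and the last trace is at most $e^{R^2}S$ by Proposition 2. $\square$

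### 3.3. Approximation Error of the Complete Kernel Matrix

To match the SVD, the landmarks must lose little on the first $k$ eigenvalues, and they must recover enough of the later ones to pay for that loss. Proposition 3 makes both possible.

We use the following result of Cohen, Nelson and Woodruff (2016). For every matrix $X$ and integer $s\ge1$, one can find in deterministic polynomial time a diagonal matrix $\Pi$ with $O(s)$ nonzero entries such that
$$\|X'\Pi^2X-X'X\|\le\tfrac14\big(\|X\|^2+\|X\|_F^2/s\big).\tag{6}$$
The passage from (6) to a Nyström bound follows Musco and Musco (2017). The one-step trace estimate used after it is the one underlying randomly pivoted Cholesky (Chen et al., 2025).

**Proposition 4.** *Let $N\ge2k^2$, $k\le m\le N$, $L=L_N$ and $T=T_k(L)$. There is a set $\mathcal Z$ of at most $C_0m$ projected data points, where $C_0\ge1$ is an absolute constant, such that*
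$$\|K-K_{\mathcal Z}\|\le \frac{AT}{m}.\tag{7}$$
*If $m^2\ge16A^2kN$, the same set satisfies*
$$T_k(K_{\mathcal Z})\ge\frac{mT}{16A^2N}.\tag{8}$$

*Proof.* If $T=0$, then $K=L$ by Proposition 3, and at most $k$ columns reproduce $L$. So assume that $\theta=T/m>0$.

*First stage.* Write $L=\Phi\Phi'$ and let $X=\Phi(\Phi'\Phi+\theta I)^{-1/2}$. Then $\|X\|\le1$ and $\|X\|_F^2\le k+T/\theta\le2m$. Apply (6) with $s=2m$, and let $\mathcal I$ be the support of $\Pi$.

Suppose $v$ is orthogonal to the rows of $\Phi$ indexed by $\mathcal I$. Testing (6) on $(\Phi'\Phi+\theta I)^{1/2}v$ gives
$$\|\Phi v\|^2\le\tfrac12\big(\|\Phi v\|^2+\theta\|v\|^2\big).$$
So for $\mathcal Z=\{y_a:a\in\mathcal I\}$, the residual $F=L-K_{\mathcal Z}$ has $\|F\|\le\theta$. Since $0\preceq F\preceq L$, we also have
$$\operatorname{tr}F\le T+k\theta\le2T.$$
These bounds persist when columns are added. As $\lambda_N(L)\le T/(N-k)\le2\theta$, Proposition 3 gives $\|K-K_{\mathcal Z}\|\le(2e^{R^2}+1)\theta$. This proves (7).

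*Second stage.* Add $m$ more columns one at a time, each chosen to decrease $\operatorname{tr}F$ as much as possible, and stop early if $F=0$. A column $a$ with $F_{aa}>0$ decreases the trace by $(F^2)_{aa}/F_{aa}$. So the best column decreases it by at least $\operatorname{tr}F^2/\operatorname{tr}F$.

By (3), $T_N(F)\le T_N(L)\le(1-1/A)T$. Hence, as long as $\operatorname{tr}F\ge(1-\frac1{2A})T$, the first $N$ eigenvalues of $F$ have sum at least $T/(2A)$. In that case $\operatorname{tr}F^2\ge T^2/(4A^2N)$, and the step gains at least $T/(8A^2N)$. At the end, therefore,
$$\operatorname{tr}F\le\max\Big\{T-\frac{T}{2A},\ \ T+\frac{kT}{m}-\frac{mT}{8A^2N}\Big\}\le T-\frac{mT}{16A^2N},$$
where we used $m\le N$ and $m^2\ge16A^2kN$. Since $K_{\mathcal Z}\preceq L$,
$$T_k(K_{\mathcal Z})\ge\operatorname{tr}L-\operatorname{tr}F-\sum_{j\le k}\lambda_j(L)=T-\operatorname{tr}F .$$
This proves (8). $\square$

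**Proposition 5.** *The upper bounds of Theorem 1 hold, with constant $e^{O(q(1+R^2))}$.*

*Proof.* Put $\delta=\Delta_{k,q}(K)$. Let $Q$ be the projection on the orthogonal complement of $k$ leading eigenvectors of $K$. For $X,Y\succeq0$ and $q\ge1$, one has $\operatorname{tr}(X+Y)^q\ge\operatorname{tr}X^q+\operatorname{tr}Y^q$ (McCarthy, 1967). Together with interlacing, this gives
$$\delta^q=\|QKQ\|_q^q\ge\|Q(K-K_{\mathcal Z})Q\|_q^q+\|QK_{\mathcal Z}Q\|_q^q\ge\Delta_{k,q}(K-K_{\mathcal Z})^q+\Delta_{k,q}(K_{\mathcal Z})^q .$$
Bounding the first $k$ eigenvalues of $K-K_{\mathcal Z}$ by (7), we get
$$\|K-K_{\mathcal Z}\|_q^q\le\delta^q+k\Big(\frac{AT}{m}\Big)^q-\Delta_{k,q}(K_{\mathcal Z})^q .\tag{9}$$
Take $b=\lceil(16C_0A^3)^q\rceil$ and $N=bk^2$.

*Exact matching.* Let $m=\lceil bk^{2-1/(q+1)}\rceil$. Then $k\le m\le N$, $m^2\ge bkN$ and $m^{q+1}\ge bkN^q$. The rank of $K_{\mathcal Z}$ is at most $C_0m$, so (8) and Hölder's inequality give
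$$\Delta_{k,q}(K_{\mathcal Z})^q\ge(C_0m)^{1-q}\Big(\frac{mT}{16A^2N}\Big)^q\ge\frac{m(AT)^q}{bN^q}\ge k\Big(\frac{AT}{m}\Big)^q .$$
By (9), $\|K-K_{\mathcal Z}\|_q\le\delta$. This also covers every $\epsilon\le k^{-1/(q+1)}$, where the second term attains the minimum in Theorem 1.

*Larger $\epsilon$.* For $k^{-1/(q+1)}\le\epsilon\le1$, let $m=\lceil bk^{2-1/q}\epsilon^{-1/q}\rceil$, which again lies between $k$ and $N$. By (3), Hölder's inequality and $L\preceq K$, we have $T\le AN^{1-1/q}\delta$. Hence
$$k(AT/m)^q\le A^{2q}\epsilon\,\delta^q/b\le\epsilon\,\delta^q,$$
and (9) gives $\|K-K_{\mathcal Z}\|_q\le(1+\epsilon)\delta$. $\square$

### 3.4. Sampling Procedure

The proofs give the following deterministic procedure, with $N$ and $m$ as in Proposition 5.

1. Project the data on the $N$ leading eigenvectors of $\sum_aw_a^2x_ax_a'$, and form $L_N$.
2. Select $O(m)$ columns of $L_N$ using (6).
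3. Add $m$ columns greedily, each time minimizing the residual trace.
4. Return the projections of the selected data points as landmarks.

It takes polynomially many arithmetic operations and kernel evaluations, and we have not tried to optimize this cost. The output is used in the ordinary formula $EW^+E'$.

The exponent $5/3$ can be read off (9). In the squared Frobenius norm, the loss on the leading eigenvalues is at most of order $k(T/m)^2$. The gain on the later ones is at least of order $m(T/k^2)^2$. The two balance when $m^3$ is of order $k^5$.

## 4. Lower Bounds

We construct data with a flat spectral tail (Section 4.1) and show that no small landmark set captures their leading part (Section 4.2). This completes the proof of Theorem 1 (Section 4.3). We then examine the roles of the radius, of $k$-means and of the kernel (Sections 4.4–4.6).

Let $d$ be large and $1\le r\le d/4$. Take independent $d\times r$ standard Gaussian matrices $\Omega_1,\dots,\Omega_d$, and put
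$$U_i=\Omega_i(\Omega_i'\Omega_i)^{-1/2},\qquad P_i=U_iU_i'.$$
The $P_i$ are independent, uniformly random projections of rank $r$. The data consist of $d$ groups, where group $i$ contains the points
$$x=Ru,\qquad u=U_is/\sqrt r,\qquad s\in\{-1,1\}^r .$$
Thus $n=d2^r$, every point has norm $R$, and the average of $uu'$ over group $i$ is $P_i/r$. In Sections 4.1 and 4.2, $c$ and $C$ are positive absolute constants that may change from line to line.

### 4.1. Spectrum of the Kernel Matrix

We use two results on random matrices.

- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- Let $X=\sum_lg_lA_l$ have at most $h\ge2$ rows and columns, where the $g_l$ are independent standard Gaussians. Let $\sigma^2=\max\{\|\sum A_l'A_l\|,\|\sum A_lA_l'\|\}$, and let $v^2$ be the spectral norm of the covariance matrix of the entries of $X$. Then (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5)
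$$\mathbb E\|X\|\le C\big(\sigma+v\log^{3/2}h\big).\tag{10}$$

**Proposition 6.** *Let $\tau=d^{-2}+d^{-1}r^{-2}$. For large $d$, with probability at least $3/4$, we have $\lambda_{2d+2}(K/n)\le C\tau$.*

*Proof.* We first show that, with this probability, $\|\sum_iP_i\|\le Cr$ and
$$\sum_i\|U_i'XU_i\|_F^2\le C\,dr^2\tau\,\|X\|_F^2\qquad\text{for all }X\text{ with }\operatorname{tr}X=0.\tag{11}$$

Let $\tilde\Omega$ be an independent copy of $\Omega=(\Omega_i)$, and consider the linear map
$$\mathcal Q(\Omega,\tilde\Omega):X\mapsto(\Omega_i'X\tilde\Omega_i)_{i\le d},$$
with Frobenius norms on both sides. Given $\tilde\Omega$, this map is a Gaussian matrix. The coefficient of $(\Omega_i)_{ab}$ sends $X$ to $e_be_a'X\tilde\Omega_i$ in position $i$. These coefficients are mutually orthogonal, and direct summation gives
$$v=\max_i\|\tilde\Omega_i\|_F,\qquad \sigma^2=\max\Big\{r\Big\|\sum_i\tilde\Omega_i\tilde\Omega_i'\Big\|,\ d\max_i\|\tilde\Omega_i\|^2\Big\}.$$
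The singular value bound gives $\mathbb Ev\le C\sqrt{dr}$ and $\mathbb E\sigma\le C(d+r\sqrt d)$. Since $d+r\sqrt d\ge d^{1/4}\sqrt{dr}$, inequality (10) yields
$$\mathbb E\|\mathcal Q(\Omega,\tilde\Omega)\|\le C(d+r\sqrt d).$$

The tuples $\Omega_\pm=(\Omega\pm\tilde\Omega)/\sqrt2$ are independent and standard Gaussian, and
$$\mathcal Q(\Omega,\Omega)-\mathcal Q(\tilde\Omega,\tilde\Omega)=\mathcal Q(\Omega_+,\Omega_-)+\mathcal Q(\Omega_-,\Omega_+).$$
On traceless matrices, $\mathcal Q(\tilde\Omega,\tilde\Omega)$ has mean zero. By Jensen's and Markov's inequalities, the restriction of $\mathcal Q(\Omega,\Omega)$ to traceless matrices therefore has norm at most $C(d+r\sqrt d)$ with probability at least $0.9$.

With probability tending to one, we also have $\Omega_i'\Omega_i\succeq(d/16)I$ for all $i$, and $\|\sum_i\Omega_i\Omega_i'\|\le Cdr$. In that case $P_i\preceq(16/d)\Omega_i\Omega_i'$ and $\|U_i'XU_i\|_F\le(16/d)\|\Omega_i'X\Omega_i\|_F$. Both claims follow, since $dr^2\tau=1+r^2/d$.

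For a vector-valued function $f$ on the data, let $\Gamma[f]$ be its Gram matrix divided by $n$. Its norm is the largest value, over unit vectors $X$, of the data average of $\langle X,f\rangle^2$. By (2), $\|\Gamma[f\otimes u]\|\le\|\Gamma[f]\|$. By (1),
$$K/n=e^{-R^2}\sum_{j\ge0}\frac{R^{2j}}{j!}\,\Gamma[u^{\otimes j}].\tag{12}$$
On group $i$, write $uu'=f_0+f_1+f_2$, where
$$f_0=I/d,\qquad f_1=\beta_i:=P_i/r-I/d,\qquad f_2=uu'-P_i/r .$$
The matrices $f_1$ and $f_2$ are symmetric and traceless, so it suffices to test them against matrices $X$ of that kind. Put $Y_i=U_i'XU_i$. We obtain three estimates.

- On group $i$, $\langle X,f_2\rangle=r^{-1}\sum_{a\ne b}(Y_i)_{ab}s_as_b$ has mean square at most $2\|Y_i\|_F^2/r^2$. By (11), $\|\Gamma[f_2]\|\le C\tau$.
- We have $\sum_i\langle X,\beta_i\rangle^2=r^{-2}\sum_i(\operatorname{tr}Y_i)^2\le Cdr\tau\|X\|_F^2$. For a test tensor $(X_1,\dots,X_d)$, the data average of $(\sum_lu_l\langle X_l,f_1\rangle)^2$ is at most $(dr)^{-1}\sum_{i,l}\langle X_l,\beta_i\rangle^2$, because $P_i/r\preceq I/r$. So $\|\Gamma[f_1\otimes u]\|\le C\tau$.
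- We have $\|\Gamma[f_0\otimes u]\|=\|\sum_iP_i\|/(d^2r)\le C\tau$.

Now use the inequality $\Gamma[f+g+h]\preceq3(\Gamma[f]+\Gamma[g]+\Gamma[h])$. It gives $\|\Gamma[u^{\otimes j}]\|\le C\tau$ for $j=3$, and hence for all $j\ge3$. It also gives $\Gamma[u^{\otimes2}]\preceq3\Gamma[f_0]+3\Gamma[f_1]+C\tau I$.

The matrices $\Gamma[1]$ and $\Gamma[f_0]$ are multiples of $\mathbf 1\mathbf 1'$, while $\Gamma[u]$ and $\Gamma[f_1]$ each have rank at most $d$. By (12), $K/n$ is dominated by $C\tau I$ plus a matrix of rank at most $2d+1$. $\square$

### 4.2. Encoding Power of Arbitrary Landmarks

In degree two, a landmark $z$ contributes only the rank-one matrix $zz'$. Capturing all the $P_i$ thus amounts to approximating the tensor $(P_1,\dots,P_d)$ by one of rank $m$. A parameter count suggests that $m$ must be of order $dr$. However, the coefficients of such an approximation can be arbitrarily large, as happens when landmarks nearly coincide. We therefore count sign patterns, an idea used for matrices by Alon, Frankl and Rödl (1985). Three known results are needed.

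- If $\ell\ge t$, then $\ell$ real polynomials of degree at most three in $t$ variables have at most $(C\ell/t)^t$ sign patterns (Warren, 1968).
- A family of sign vectors of VC dimension at most $\nu$ has an $\eta$-net of size at most $e(\nu+1)(2e/\eta)^\nu$ in the normalized Hamming distance (Haussler, 1995).
- A function of independent Haar matrices in $SO(d)$ that is $\ell$-Lipschitz for the Euclidean distance exceeds its mean by $t$ with probability at most $e^{-cdt^2/\ell^2}$ (Meckes, 2019, Theorem 5.17).

**Proposition 7.** *Let $\zeta=1/200$. There is an absolute constant $c_0>0$ such that, for large $d$ and with probability at least $3/4$, all $z_1,\dots,z_m\in\mathbb R^d$ with $m\le c_0dr$ satisfy*
$$\sum_{i=1}^d\operatorname{dist}_F\big(P_i,\ \operatorname{span}\{z_jz_j'\}_{j\le m}\big)^2\ge\zeta^2dr .$$

*Proof.* We may take $m=\lfloor c_0dr\rfloor$. Regard $P=(P_1,\dots,P_d)$ as an array of $d^3$ numbers, so that $\|P\|_F=\sqrt{dr}$. Write $|\cdot|_1$ for the sum of the absolute entries, and put $\Lambda=d^2\sqrt r$. We can realize $P_i$ as $O_iP_0O_i'$, with $P_0$ a fixed projection and $O_i$ independent Haar matrices. The array $P$ is a 2-Lipschitz function of $(O_i)$, so the concentration bound applies to Lipschitz functions of $P$.

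A diagonal entry $p=(P_i)_{aa}$ has $\mathbb Ep=r/d$ and $\mathbb Ep^2=\frac{r(r+2)}{d(d+2)}$. Given $p$, the rest of its column is uniform on the sphere of radius $\sqrt{p-p^2}$ in $\mathbb R^{d-1}$. So an off-diagonal entry has second moment at least $r/(2d^2)$ and fourth moment at most $12r^2/d^4$. By Hölder's inequality, its mean absolute value is at least $\sqrt r/(10d)$. Thus $\mathbb E|P|_1\ge\Lambda/20$. Since $|\cdot|_1$ is $d^{3/2}$-Lipschitz,
$$|P|_1\ge\Lambda/25\tag{13}$$
except with probability $e^{-cd^2r}$.

Consider all arrays of the form
$$V_{iab}=\sum_{j\le m}\gamma_{ij}(z_j)_a(z_j)_b .$$
Their entries are cubic polynomials in $2md$ variables. By Warren's bound, their sign arrays, with $\operatorname{sign}0=1$, form a family of VC dimension at most $Cmd$. By Haussler's bound, there is a fixed set $\mathcal N$ of at most $e^{Cmd}$ sign arrays such that each $\operatorname{sign}V$ differs from some $\xi\in\mathcal N$ in at most $\zeta^2d^3$ entries.

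For fixed $\xi$, we have $\mathbb E\langle P,\xi\rangle\le dr\le\Lambda/100$, because $\mathbb EP_i=(r/d)I$. Concentration and a union bound show that
$$\langle P,\xi\rangle<\Lambda/50\qquad\text{for all }\xi\in\mathcal N,\tag{14}$$
except with probability $e^{Cmd-cd^2r}$. If $c_0$ is small enough, (13) and (14) hold together with probability at least $3/4$.

Assume that they hold, and suppose that $\|P-V\|_F\le\zeta\sqrt{dr}$ for some $V$. Then $|P-V|_1\le\zeta\Lambda$, so
$$\langle P,\operatorname{sign}V\rangle\ge|V|_1-\zeta\Lambda\ge|P|_1-2\zeta\Lambda .$$
Replacing $\operatorname{sign}V$ by its neighbor $\xi\in\mathcal N$ changes the inner product by at most $\|P\|_F\cdot2\zeta d^{3/2}=2\zeta\Lambda$. Hence $\langle P,\xi\rangle\ge\Lambda/25-4\zeta\Lambda=\Lambda/50$, contrary to (14). $\square$

### 4.3. Number of Landmarks Required

**Proposition 8.** *The lower bounds of Theorem 1 hold.*

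*Proof.* Since $M_q(k,\epsilon)\ge1$, we may assume that $k$ is large. Put $d=\lfloor(k-1)/2\rfloor$ and let $1\le r\le d^{q/(q+1)}$, so that $r\le d/4$. Fix data satisfying Propositions 6 and 7. Below, $C$ is the constant of Proposition 6, and $c_1,c_2,c_3>0$ depend only on $R$ and $q$.

Let $\mathcal Z$ be any set of $m\le c_0dr$ landmarks, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(K-K_{\mathcal Z})/n$. Let $v_i\in\mathbb R^n$ be the normalized indicator of group $i$, and let $\bar\varphi_i$ be the average feature vector of that group. By (1), the degree-two component of $\bar\varphi_i$ is $e^{-R^2/2}R^2P_i/(\sqrt2\,r)$. Keeping only this component,
$$\frac{v_i'(K-K_{\mathcal Z})v_i}{n}=\frac1d\operatorname{dist}\big(\bar\varphi_i,\operatorname{span}\varphi(\mathcal Z)\big)^2\ge\frac{e^{-R^2}R^4}{2dr^2}\operatorname{dist}_F\big(P_i,\operatorname{span}\{z_jz_j'\}\big)^2 .$$
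The $v_i$ are orthonormal, so Proposition 7 gives $\sum_{j\le d}\mu_j\ge c_1/r$. By convexity,
$$\sum_{j\le d}\mu_j^q\ge g:=c_1^q\,d^{1-q}r^{-q}.$$

Let $\delta=\Delta_{k,q}(K/n)$. Since $K_{\mathcal Z}$ has rank at most $m$, we have $\mu_j\ge\lambda_{j+m}(K/n)$. By Proposition 6, $\lambda_{k+1}(K/n)\le C\tau$, and $\operatorname{tr}(K/n)=1$. Therefore
$$\sum_j\mu_j^q\ge g+\delta^q-m(C\tau)^q,\qquad \delta^q\le(C\tau)^{q-1}.\tag{15}$$
The restriction $r\le d^{q/(q+1)}$ gives
$$dr\,\tau^q\le2^qd^{1-q}r^{-q}\max\{r^{q+1}d^{-q},\,r^{1-q}\}\le2^qd^{1-q}r^{-q}.$$
So for a suitable $c_2\le c_0$, every set of $m\le c_2dr$ landmarks has $\sum_j\mu_j^q\ge\delta^q+g/2$.

By the second part of (15), $\delta^q/g$ is at most a constant times $\max\{r^qd^{1-q},r^{2-q}\}$. Also, $(1+\epsilon)^q\le1+2^q\epsilon$ for $0\le\epsilon\le1$. Hence there is $c_3\le1$ such that $M_q(k,\epsilon)>c_2dr$ whenever $\epsilon\le1$ and
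$$\epsilon\le c_3\min\{d^{q-1}r^{-q},\ r^{q-2}\}.\tag{16}$$

For $\epsilon=0$, condition (16) always holds, and $r=\lfloor d^{q/(q+1)}\rfloor$ gives $M_q(k,0)=\Omega(k^{2-1/(q+1)})$. For $0<\epsilon\le\epsilon_0:=c_3$, take
$$r=\Big\lfloor\min\big\{d^{q/(q+1)},\ (c_3d^{q-1}/\epsilon)^{1/q}\big\}\Big\rfloor\ge1 .$$
Then (16) holds for $q\ge2$, because $r^{q-2}\ge1$. It holds for $q=1$ because its two terms coincide. In both cases $dr$ has the order claimed in Theorem 1. $\square$

Propositions 5 and 8 together prove Theorem 1.

### 4.4. Dependence on the Radius

The constant in Proposition 5 is exponential in $R^2$. This cannot be avoided, even for $k=1$.

**Proposition 9.** *Let the data be the cube $\{\pm\sqrt{\ln2}\}^d$, so that $R^2=d\ln2$. If $m$ landmarks give $\|K-K_{\mathcal Z}\|_q\le\Delta_{1,q}(K)$, then $m\ge q^{-1/2}(10/9)^{d/2}$.*

*Proof.* Here $n=2^d$ and $\lambda_1(K)=n(5/8)^d$. Let $\psi(x)=\varphi(x/\sqrt2)$, so that $\psi\otimes\psi$ is another feature map for $\kappa$. On the cube, the Gram matrix of $\psi$ is $n(3/4)^d$ times the noise operator with correlation $1/3$.

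By Bonami's (1970) inequality, the noise operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$ of the uniform measure. Hence $\|\langle g,\psi\rangle\|_{L^4}^2\le(3/4)^d$ for every unit vector $g$.

A unit vector $f$ in the span of the $\psi(z_j)\otimes\psi(z_j)$ is a symmetric tensor of rank at most $m$. So $f=\sum_{j\le m}t_j\,g_j\otimes g_j$, with orthonormal $g_j$ and $\sum_jt_j^2=1$. It follows that
$$\|\langle f,\psi\otimes\psi\rangle\|_{L^2}\le\sqrt m\,(3/4)^d .$$
Thus $\|K_{\mathcal Z}\|\le nm(9/16)^d$, and $\operatorname{tr}K_{\mathcal Z}\le m^2(9/10)^d\lambda_1(K)$. By convexity of $X\mapsto\operatorname{tr}X^q$,
$$\|K-K_{\mathcal Z}\|_q^q\ge\|K\|_q^q-q\lambda_1(K)^{q-1}\operatorname{tr}K_{\mathcal Z}.$$
The left side is at most $\|K\|_q^q-\lambda_1(K)^q$ by hypothesis, so $qm^2(9/10)^d\ge1$. $\square$

### 4.5. Cluster Centers as Landmarks

Minimizing the quantization error does not give the guarantee of Theorem 1, for any fixed number of centers.

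**Proposition 10.** *For every $m$, there are planar data sets of radius at most $R$ on which the optimal $m$-means centers make $\|K-K_{\mathcal Z}\|_q$ exceed any prescribed multiple of $\Delta_{3,q}(K)$.*

*Proof.* Take the $2m$ points $(sa/m,\pm s^{3/2})$, $a=1,\dots,m$, with $s>0$ small. Pairing the points with equal first coordinates costs $2ms^3$. Every other clustering into at most $m$ parts costs at least $s^2/(2m^2)$. So for small $s$ the optimal centers lie on the first axis.

The projection formula of Section 3.2, applied to this axis, shows that each diagonal entry of $K-K_{\mathcal Z}$ is at least $1-e^{-s^3}$. On the other hand, the terms of degree at most one in (1) contribute a matrix of rank at most three, and the remaining terms have trace at most $4ms^4$. Now let $s\to0$. $\square$

### 4.6. The Bounds Under Different Kernels

Theorem 1 holds for every kernel of the form
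$$\kappa(x,y)=w(\|x\|)\,w(\|y\|)\,g(\langle x,y\rangle),\qquad g(t)=\sum_{j\ge0}a_jt^j/j!,$$
where $w>0$, $1=a_0=a_1\ge a_2\ge\cdots\ge0$ and $a_2>0$. This class includes the exponential kernel and the polynomial kernels $(1+\langle x,y\rangle/p)^p$ of degree $p\ge2$.

With $w_a=w(\|x_a\|)$ and $g$ in place of the exponential, the proofs change in three places. In Proposition 2, the integrand becomes the derivative of $g$, which is at most $e^{R^2}$ on $[0,R^2]$. In Proposition 3, the identity for $B_j$ becomes the inequality $B_j\preceq G\circ B_{j-1}/j$, which suffices. In Sections 4.1 and 4.3, the data lie on a sphere, so $w$ only rescales $K$; the coefficients in (12) are multiplied by $a_j\le1$, and $c_1$ is multiplied by $a_2$.

## 5. Conclusion

On bounded data, freeing the landmarks from the sample removes all dependence on the sample size and the dimension, and lets the Nyström method attain the error of the truncated SVD. The oversampling this requires is polynomial: order $k^{5/3}$ landmarks in the Frobenius norm and $k^{3/2}$ in the trace norm. No optimization of the landmark positions can lower these exponents.

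Two cases remain open. For $1<q<2$, Theorem 1 is sharp at $\epsilon=0$, but we have not determined the whole dependence on $\epsilon$. In the Frobenius norm, our lower bound concerns factors close to one, and we do not know whether $O(k)$ landmarks can achieve some larger constant factor.
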